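# The Limits of Label Rectification in Tree-based Retrievers: Tight Bounds for Convex Layer-wise Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based retrievers return $k$ items by running beam search over learned node scores. The deep tree-based retriever of Liu et al. trains each level with its own convex loss and rectifies the labels with a pre-trained probability estimator. We determine how far this scheme can be improved when the estimator errs by at most $\epsilon$ per item. We consider complete binary trees on large item sets, exact minimization of the conditional risk, and arbitrary convex losses that treat the levels separately. First, rectification loses at most $2k\epsilon$ in recall. With beam width $b$, no tree and no such loss improves the constant 2 as $b\epsilon\to0$, even if both are tailored to the user population. Second, for Bayes recall $\rho\le 1/2$ and $b=k$, the best recall that can be guaranteed is, up to absolute constants,
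$$(\rho-2k\epsilon)_+ \;+\; \rho^{1/4}(\rho-k\epsilon)_+ \;+\; \rho^{4/3}.$$
We also find the dependence on $b$ for $k\le b\le k/\rho$. The main tool is an average-case bound on how well the minimizer of a convex objective can detect an increase in one of its weights.

## 1 Introduction

A recommender with millions of items cannot score all of them for each request. Tree-based models place the items at the leaves of a tree and use beam search to reach a few of them. The search is exact when the nodes are ranked by their most probable items, which is known as the max-heap property.

Liu et al. [1] pursue this property in their deep tree-based retriever (DTR). They train each level with a softmax loss and give an eight-item example in which that loss is not Bayes optimal. They then rectify the labels, so that an interaction counts for a node only if its item is the most probable one below that node. With true probabilities, this makes beam search Bayes optimal. In practice the probabilities come from a pre-trained estimator with error $\epsilon$. Their analysis accounts for this error through an assumed bound $g(\epsilon)$ on the number of changed labels, and it concerns the surrogate risk.

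This leaves open how much recall the estimation error costs, and whether that cost is necessary. A better loss might use the interactions to correct the estimator, or dispense with it. A learned tree might help too, since a counterexample for one tree says little about the next.

We answer these questions for all losses that, like DTR's, are convex in the scores and treat the levels separately. We work with complete binary trees, sufficiently many items, and exact risk minimization. Our contributions are as follows.

- **Optimality of rectification.** DTR's rectified loss has recall regret at most $2k\epsilon$. There is a single user population on which every tree and every convex layer-wise loss has regret $(2-o(1))k\epsilon$ or more as $b\epsilon\to0$ (Theorem 1).
- **The minimax recall.** We determine the best guaranteed recall up to absolute constants (Theorem 2). For $b=k$ and Bayes recall $\rho\le1/2$, its order falls from $\rho$ to $\rho^{5/4}$ to $\rho^{4/3}$ as $k\epsilon$ passes $\rho/2$ and then $\rho$.
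- **An average-case bound for convex surrogates.** Suppose one of $n$ random label weights, drawn from a fixed density, is raised by $s$. Every convex surrogate of dimension $d$ identifies that label with probability $O((1+s^2d)/n)$ (Lemma 1).

## 2 Related Work

### 2.1 Bayes Optimality Under Beam Search

Beygelzimer et al. [2] show that routing by subtree probability is inconsistent. Zhuo et al. [3] define calibration under beam search, show that the usual binary losses fail it, and introduce the pseudo-targets that rectified labels follow. Wu et al. [4] give a random model in which ranking by subtree probability retains at most about half of the relevant branches. These negative results concern particular losses or scores. Ours hold for a whole class of losses and for every assignment of items to leaves.

On the positive side, the method of [3] computes each level's targets from deeper scores, and its fixed points are Bayes optimal. Recent beam-aware objectives such as [5] also couple the levels. Such methods lie outside our class. Prabhu et al. [6] bound beam search regret by a sum of per-level score errors. Our Proposition 1 is an elementary bound of this kind in which errors do not accumulate.

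### 2.2 Dimension of Convex Surrogates

Ramaswamy and Agarwal [7] prove that a calibrated convex surrogate for $n$-class classification needs dimension $n-1$. Finocchiaro et al. [8] isolate the reason: the set of distributions with a given minimizer contains a flat of small codimension. Nueve et al. [9] study partial consistency of polytope embeddings in lower dimension.

The flat argument is our starting point. However, it finds a bad distribution only after the loss is fixed, so it does not apply when the tree and loss are fitted to the users. Lemma 1 fixes the distribution first and bounds the probability of success. Its change of variables is borrowed from objective perturbation in differential privacy [10].

### 2.3 Adaptive Sensing

Lemma 1 is an analogue, for convex minimizers, of lower bounds for adaptive linear measurements in Gaussian noise [11], [12]. Our matching construction uses the second-moment analysis of random buckets from CountSketch [13] and sequential elimination as in distilled sensing [14].

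## 3 Preliminaries

### 3.1 Problem Definition and Notation

The item set $\mathcal Y$ has size $N=2^H$. A *user* is a pair $(\eta,\hat\eta)$ of probability vectors on $\mathcal Y$. Here $\eta$ is the distribution of the next item, assumed strictly positive, and $\hat\eta$ is the estimator's output. A *population* $\mathcal P$ is a distribution over users. It is *$\epsilon$-accurate* if $\|\eta-\hat\eta\|_\infty\le\epsilon$ almost surely.

A retriever that returns a set $\widehat{\mathcal Y}$ of $k$ items has *recall* $\mathbb E\sum_{y\in\widehat{\mathcal Y}}\eta_y$. The *Bayes recall* $\mathrm{Rec}^*(\mathcal P)$ is the recall of the $k$ most probable items, which we call the *top items*. *Regret* is Bayes recall minus recall.

All ties are broken by a fixed order. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants.

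### 3.2 Tree-based Model

A *tree* assigns the items bijectively to the leaves of the complete binary tree of height $H$. Level $j$ has $N_j=2^j$ nodes and a score vector $o^j\in\mathbb R^{N_j}$. Beam search of width $b\ge k$ starts at the root. At each level it keeps the $b$ best-scoring children of the current nodes, or all of them if there are fewer. At the last level it returns the best $k$.

### 3.3 Training Process

**Definition 1 (Convex Layer-wise Loss).** A convex layer-wise loss consists of real-valued Borel functions $\ell_j(o,y,\hat\eta)$, for $j=1,\dots,H$, that are convex in $o\in\mathbb R^{N_j}$. For every user, the conditional risk $\sum_y\eta_y\ell_j(o,y,\hat\eta)$ must attain its minimum. The trained score vector $o^j$ is the minimizer of least norm.

Exact minimization of the conditional risk is also the setting of the Bayes optimality results in [1]. The least-norm rule is the limit of a vanishing ridge penalty on the scores. Without some such rule, the choice among minimizers could itself encode $\eta$.

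The class contains the layer-wise softmax loss and node-wise binary cross-entropy with fixed sampling rates. It also contains DTR's rectified loss. To state that loss, let $v_j(y)$ be the level-$j$ ancestor of $y$, and let $\hat y(v)$ be the item below $v$ with the largest $\hat\eta$. Then
$$\ell_j(o,y,\hat\eta)=-\mathbf 1\big[y=\hat y(v_j(y))\big]\,\log\frac{\exp o_{v_j(y)}}{\sum_v\exp o_v}.\tag{1}$$

**Definition 2 (Minimax Recall).** Let $G(\mathcal P)$ be the supremum of the recall on $\mathcal P$ over all trees and all convex layer-wise losses. Set
$$\Phi(\rho,\epsilon)=\inf\{G(\mathcal P):\ \mathcal P\text{ is }\epsilon\text{-accurate and }\mathrm{Rec}^*(\mathcal P)\ge\rho\}.$$

The tree and the loss are chosen after the population. An upper bound on $G$ therefore covers every procedure for learning the tree.

## 4 Limits of Layer-wise Training

We first bound the regret of rectification, and then construct populations on which nothing in the class does better. All proofs are in Appendix A.

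### 4.1 Rectification Under Beam Search

**Proposition 1.** *On every tree and every $\epsilon$-accurate population, the rectified loss (1) has regret at most $2k\epsilon$.*

Ranking all items by $\hat\eta$ gives the same guarantee. Since training also sees unlimited interactions drawn from $\eta$, one might expect a better loss to improve on it.

### 4.2 Detecting a Planted Item

The obstacle is that the upper levels have few scores, and a low-dimensional convex minimizer reveals little about individual items. Let $f$ be the probability density on $(1,3)$ proportional to $((x-1)(3-x))^{10}$.

**Lemma 1.** *Let $\ell_0,\dots,\ell_n:\mathbb R^d\to\mathbb R$ be convex. Suppose that $\ell_0+\sum_lx_l\ell_l$ attains its minimum for every $x\in(0,\infty)^n$, and let $o(x)$ be its least-norm minimizer. Let $X$ have independent coordinates with density $f$. Then, for all $s\ge0$ and all Borel sets $E_1,\dots,E_n\subseteq\mathbb R^d$,*
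$$\sum_{i=1}^n\Pr[o(X+se_i)\in E_i]\le2\sum_{i=1}^n\Pr[o(X)\in E_i]+2160\,s^2d.\tag{2}$$

Taking disjoint sets shows that any decoder finds a uniformly planted index with probability at most $(2+2160s^2d)/n$. The losses need not be smooth or Lipschitz.

We apply the lemma to users with $n$ random candidate items, of which $k$ are planted and have probability about $p$. The estimator spreads its mass evenly over the candidates.

**Lemma 2.** *Let $n$ be an integer with $s:=(n/b)^{1/4}\ge5$. Let $0<p\le s/(8n)$ and $N\ge2s/p$. There is a $\max\{p-1/n,\,1/n\}$-accurate population with*
$$\mathrm{Rec}^*\ge kp\,(1-5/s),\qquad G\le Ckp/s.$$

### 4.3 Optimality of Rectification

**Theorem 1.** *If $0<b\epsilon\le c$ and $N\ge C\epsilon^{-5/4}$, there is an $\epsilon$-accurate population with*
$$\mathrm{Rec}^*\ge2k\epsilon\big(1-C(b\epsilon)^{1/4}\big),\qquad G\le Ck\epsilon\,(b\epsilon)^{1/4}.$$
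*On this population, every tree and every convex layer-wise loss has regret at least $2k\epsilon(1-C(b\epsilon)^{1/4})$.*

Thus Proposition 1 is optimal within the class, including its constant, as $b\epsilon\to0$. The proof uses only that the beam at level $j$ is a Borel function of $o^1,\dots,o^j$. It therefore also covers search with cumulative path scores, as in hierarchical softmax.

## 5 Minimax Recall Analysis

Proposition 1 guarantees nothing once $2k\epsilon\ge\rho$. We now construct losses that remain useful in that range and match Lemma 2.

### 5.1 Adaptive Queries Through Convex Losses

A convex loss in dimension $d$ can approximately carry out $d$ adaptive linear measurements.

**Lemma 3.** *Let $\eta$ be a random probability vector. For $t=1,\dots,d$, let $a_t:\mathbb R^{t-1}\times\mathcal Y\to[0,1]$ be Borel, and define*
$$q_t=\sum_y\eta_y\,a_t(q_1,\dots,q_{t-1},y).$$
*For each $\delta\in(0,1)$ there is a convex loss on $\mathbb R^d$ whose conditional risk always attains its minimum and which has the following property. With probability at least $1-\delta$, the minimizer is unique and lies within $\delta$ of $q$ in the sup norm.*

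To use this, we confine the search to part of the tree and let the other nodes' scores hold measurements. Let $w$ equal $\eta$ on a set $\mathcal C(\hat\eta)\subseteq\mathcal Y$ and zero elsewhere. The *mass* of a node is the sum of $w$ over its items.

**Definition 3 (Descent).** Fix $r\le b$ and levels $J\le J'<H$ with $N_J\ge8r$. The *region* consists of the $r$ leftmost nodes of level $J$ and their descendants. A descent is a procedure of the following form, with Borel decisions.

1. It makes at most $N_J/2$ adaptive queries of node masses and selects at most $r$ nodes of the region at level $J'$.
2. From each selected node it walks to a leaf. Each step queries the masses of both children and moves to one of them.
3. It returns the $k$ heaviest items reached, or all of them if there are fewer. Its *gain* is their total weight under $w$.

**Lemma 4.** *For every population $\mathcal P$, the expected gain of a descent is at most $G(\mathcal P)$. This remains true if the tree and the descent are randomized independently of the user.*

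### 5.2 Search on a Random Tree

**Lemma 5.** *Let $0<\phi\le1$, $p>0$ and $N\ge10^8b/\phi^3$. On a uniformly random tree there is a randomized descent with the following property. For every $w\ge0$ with $\|w\|_1\le bp/\phi^3$ or $|\operatorname{supp}w|\le b/\phi^4$, its expected gain is at least*
$$c\,\phi\,p\,\min\{k,\ \#\{y:w_y\ge p\}\}.$$

The first alternative needs no estimator and yields a cube root below. The second applies when the estimator supplies a short candidate list, and yields a fourth root.

### 5.3 The Minimax Recall

**Theorem 2.** *Let $0<\rho\le1/2$, $\epsilon\ge0$, $k\le b\le k/\rho$ and $N\ge C(k/\rho)^{4/3}$. Put $\lambda=b\rho/k$. Then*
$$\Phi(\rho,\epsilon)\asymp(\rho-2k\epsilon)_++\lambda^{1/4}(\rho-k\epsilon)_++\lambda^{1/3}\rho.\tag{3}$$
*Recall $c\lambda^{1/3}\rho$ is attainable by a loss that ignores the estimator.*

For $b=k$ and a fixed ratio $k\epsilon/\rho$, there are three regimes.

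| Estimation error | Order of the minimax recall | Attained by |
|---|---|---|
| $k\epsilon<\rho/2$ | $\rho$ | DTR's rectified loss |
| $\rho/2\le k\epsilon<\rho$ | $\rho^{5/4}$ | a descent on the estimator's candidates |
| $k\epsilon\ge\rho$ | $\rho^{4/3}$ | a descent without the estimator |

In the last regime the estimator has no worst-case value, up to constants. There, guaranteeing a fixed fraction of the Bayes recall requires beam width $\Omega(k/\rho)$. None of the rates depends on $N$.

## 6 Conclusion

For complete binary trees on large item sets and exact risk minimization, DTR's rectification has asymptotically optimal worst-case regret among convex layer-wise losses as $b\epsilon\to0$. When the estimator is too coarse for that guarantee to help, the best possible recall is given by (3). Improving on these bounds requires leaving the class, for example by coupling the levels as in [3].

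The losses built from descents depend on the population. They establish tightness and are not proposed for deployment. We do not address finite samples, limited model capacity, or negative sampling that depends on the current scores.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $r(v)=\eta_{\hat y(v)}$. The conditional risk of (1) is minimized exactly when $o_v=\log r(v)$ up to a constant on each level. Hence the search ranks nodes by $r$. Accuracy gives $r(v)\ge\eta_y-2\epsilon$ for every item $y$ below $v$. Moreover, every internal node has a child with the same value of $r$.

Suppose a top item $y$ is missed. At the level where its ancestor is dropped, at least $k$ retained nodes have $r\ge\eta_y-2\epsilon$. Each passes its value to a child, so the same holds at all later levels. Thus every returned item has probability at least $\eta_y-2\epsilon$. Pairing the missed top items with the returned items that are not top items proves the bound. ∎

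### A.2 Proof of Lemma 1

Assume first that all $\ell_l$ are smooth and $\ell_0$ is strongly convex. Fix $\kappa>0$. For $\xi=(x,z)\in(0,\infty)^n\times\mathbb R^d$, let $o(\xi)$ minimize
$$\ell_0(o)+\sum_lx_l\ell_l(o)-\kappa\langle z,o\rangle.$$
We prove (2) with $X$ replaced by a vector $\xi$ of density $F(\xi)=\prod_{l=1}^{n+d}f(\xi_l)$. Step 4 removes these modifications.

**Step 1: decomposition into flats.** The optimality condition is
$$z=z(x,o):=\kappa^{-1}\Big(\nabla\ell_0(o)+\sum_lx_l\nabla\ell_l(o)\Big).$$
Thus $(x,o)\mapsto(x,z(x,o))$ is a diffeomorphism of $(0,\infty)^n\times\mathbb R^d$. Its Jacobian is
$$\kappa^{-d}\det\Big(\nabla^2\ell_0(o)+\sum_lx_l\nabla^2\ell_l(o)\Big)=\sum_{|\alpha|\le d}c_\alpha(o)\,x^\alpha.$$
Each $c_\alpha(o)$ is nonnegative. To see this, write the Hessians as sums of positive semidefinite rank-one matrices and apply the Cauchy–Binet formula.

For $\omega=(o,\alpha)$, let $\nu_\omega$ be the image of the measure $|x^\alpha|\,dx$ on $\mathbb R^n$ under $x\mapsto(x,z(x,o))$. Let $\mu(d\omega)=c_\alpha(o)\,do$, with counting measure in $\alpha$. For every Borel $g\ge0$ supported where $x>0$, the change of variables gives
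$$\int g(\xi,o(\xi))\,d\xi=\iint g(\xi,o)\,\nu_\omega(d\xi)\,\mu(d\omega).\tag{4}$$

The measure $\nu_\omega$ is invariant under translations in the subspace
$$L_\omega=\Big\{\Big(u,\ \kappa^{-1}\sum_lu_l\nabla\ell_l(o)\Big):u\in\mathbb R^n,\ u_l=0\text{ whenever }\alpha_l>0\Big\}.$$
This subspace has codimension at most $2d$. Let $\Pi=\Pi_\omega$ be the orthogonal projection onto $L_\omega^\perp$, so that $\operatorname{tr}\Pi\le2d$.

Expectations below refer to the joint law $F(\xi)\nu_\omega(d\xi)\mu(d\omega)$. By (4), under this law $\xi$ has density $F$ and $o=o(\xi)$.

**Step 2: integration by parts.** Let $U=-\log f$, $\sigma_l=U'(\xi_l)$ and $D=\operatorname{diag}(U''(\xi_l))$. Then
$$\nabla F=-\sigma F,\qquad\nabla^2F=(\sigma\sigma^\top-D)F.$$
The function $F$ is $C^2$ with compact support. Both $\sigma_l^2F$ and $D_{ll}F$ are bounded, so all expectations below are finite.

By invariance, the derivative of a compactly supported $C^1$ function along $L_\omega$ has $\nu_\omega$-integral zero. Applying this to $F$ and to its partial derivatives gives
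$$(I-\Pi)\,\mathbb E[\sigma\mid\omega]=0,\qquad(I-\Pi)\,\mathbb E[\sigma\sigma^\top-D\mid\omega]=0.\tag{5}$$
The Lebesgue integrals of $\nabla F$ and $\nabla^2F$ vanish as well. Averaging (5) and taking a trace therefore yields
$$\mathbb E[\Pi\sigma]=0,\qquad\mathbb E\|\Pi\sigma\|^2=\mathbb E\sum_l\Pi_{ll}D_{ll}=:K.\tag{6}$$

We next bound $K$. Put $K'=\mathbb E\sum_l\Pi_{ll}\sigma_l^2$. The $l$-th diagonal entry of the second identity in (5) reads
$$\mathbb E[\sigma_l^2\mid\omega]=\mathbb E\big[(1-\Pi_{ll})D_{ll}+\sigma_l(\Pi\sigma)_l\mid\omega\big].$$
Multiply by $\Pi_{ll}\in[0,1]$, sum over $l$, and average. Cauchy–Schwarz and (6) give $K'\le K+\sqrt{K'K}$, and hence $K'\le3K$.

With $t=x-2$, we have
$$U'(x)=\frac{20t}{1-t^2},\qquad U''(x)=\frac{20(1+t^2)}{(1-t^2)^2}=\frac{10}{(1+t)^2}+\frac{10}{(1-t)^2}.$$
So $U''\le(U')^2/4$ for $|t|\ge1/2$, and $U''\le45$ otherwise. It follows that $K\le K'/4+90d\le3K/4+90d$. Therefore $K\le360d$.

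**Step 3: the shift.** For $i\le n$, put
$$h_i=s\Pi e_i,\qquad R_i=\langle\sigma,h_i\rangle^2+h_i^\top Dh_i.$$
By (6), $\mathbb E\langle\sigma,h_i\rangle=0$ and $\sum_i\mathbb ER_i\le2s^2K\le720s^2d$. We claim that wherever $F(\xi)>0$,
$$F(\xi-h_i)\ge F(\xi)\big(1+\langle\sigma,h_i\rangle-2R_i\big).\tag{7}$$

If $R_i>1$, the right side is negative. If $R_i\le1$, the $l$-th coordinate of $h_i$ is at most half the distance from $\xi_l$ to $\{1,3\}$ in absolute value. Thus $U''$ grows by a factor of at most 4 along the segment from $\xi$ to $\xi-h_i$. Taylor's theorem gives
$$\log\frac{F(\xi-h_i)}{F(\xi)}\ge\langle\sigma,h_i\rangle-2h_i^\top Dh_i,$$
which implies (7).

Since $se_i-h_i\in L_\omega$, the functions $F(\cdot-se_i)$ and $F(\cdot-h_i)$ have the same $\nu_\omega$-integral. By (4) and (7),
$$\Pr[o(\xi+se_i)\notin E_i]\ge\mathbb E\big[\mathbf 1[o\notin E_i]\,(1+\langle\sigma,h_i\rangle-2R_i)\big].$$
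Write $P_i=\Pr[o(\xi)\in E_i]$. Using $\mathbb E\langle\sigma,h_i\rangle=0$ and Cauchy–Schwarz, we get
$$\Pr[o(\xi+se_i)\in E_i]\le P_i+\sqrt{P_i\,\mathbb ER_i}+2\mathbb ER_i\le2P_i+3\mathbb ER_i.$$
Summing over $i$ proves (2) for the modified problem.

**Step 4: general convex losses.** Convolve each $\ell_l$ with a smooth probability kernel of radius $\kappa$, and add $\gamma\|o\|^2$ to $\ell_0$. As $\kappa\to0$, the objective converges locally uniformly to a strongly convex function that does not involve $z$. Its minimizer therefore converges, for every $(x,z)$. As $\gamma\to0$, these limits converge to the least-norm minimizer $o(x)$.

By integration over level sets, the inequality of Step 3 holds with continuous $[0,1]$-valued functions in place of the indicators of $E_i$. In this form it passes to both limits by dominated convergence. Such functions approximate Borel indicators in $L^1$ of any finite Borel measure, which gives (2). ∎

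### A.3 Proof of Lemma 2

**The population.** Put $W=(s+5)/p$. Then $8n\le W\le N$ and $ks\le bs=n/s^3$. Choose a uniform $n$-subset $A\subseteq\mathcal Y$, a uniform $k$-subset $S\subseteq A$ of planted items, and independent $X_y$ with density $f$. Define
$$w_y=\begin{cases}X_y+s\,\mathbf 1[y\in S],&y\in A,\\[2pt] (W-2n-ks)/(N-n),&y\notin A.\end{cases}$$
The second value lies in $(0,1]$. Let $Z=\sum_yw_y$ and $\eta=w/Z$.

We have $\mathbb EZ=W$ and $Z\ge W-n\ge7W/8$. So unplanted items have $\eta_y\le\min\{1/n,4p/s\}$, and all items have $\eta_y\le2p$. Jensen's inequality gives
$$\mathrm{Rec}^*\ge ks/W\ge kp(1-5/s).$$

If $Z\ge W-2/p$, every planted item has $\eta_y\le p$, and we let $\hat\eta$ be uniform on $A$. Otherwise we let $\hat\eta=\eta$. This population has the stated accuracy.

By Chebyshev's inequality, the second case has probability at most $np^2/4\le1/s$. Making $\hat\eta$ uniform on $A$ in that case too changes any recall by at most $2kp/s$. It suffices to bound the recall after this change.

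**Survival of a planted item.** Fix a tree and a convex layer-wise loss. Choose the level $j$ with $bs\le N_j<2bs$. Let $B(A)$ be the largest number of items of $A$ that lie below any $b$ nodes of this level.

The number $n_v$ of items of $A$ below a node $v$ is hypergeometric, with mean $\bar n=n/N_j$ and variance at most $\bar n$. Since $(n_v-2\bar n)_+\le(n_v-\bar n)^2/(4\bar n)$,
$$\mathbb EB(A)\le2b\bar n+\sum_v\mathbb E(n_v-2\bar n)_+\le2bn/N_j+N_j/4.$$

Order $S$ at random, and condition on $A$ and the first $k-1$ planted items. This fixes $\hat\eta$, and the last planted item is uniform over at least $n/2$ elements of $A$.

The vector $(o^1,\dots,o^j)$ has dimension less than $2N_j$. It is the least-norm minimizer of
$$\sum_yw_y\sum_{j'\le j}\ell_{j'}(o^{j'},y,\hat\eta),$$
because this objective separates over levels and scaling by $Z$ does not change its minimizers. Absorb the fixed weights into $\ell_0$. For $i\in A$, let $E_i$ be the set of score vectors for which $v_j(i)$ is in the beam. No score vector lies in more than $B(A)$ of these sets.

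Apply Lemma 1 and average over the conditioning. The last planted item survives level $j$ with probability at most
$$\frac2n\big(2\,\mathbb EB(A)+Cs^2N_j\big)\le C\Big(\frac b{N_j}+\frac{s^2N_j}n\Big)\le\frac Cs,$$
where we used $n=bs^4$. So at most $Ck/s$ planted items are returned in expectation. The recall is at most $2p\cdot Ck/s+k\cdot4p/s$. ∎

### A.4 Proof of Theorem 1

Take $n=\lceil1/\epsilon\rceil$ and $p=\epsilon+1/n$. Then
$$2\epsilon-\epsilon^2\le p\le2\epsilon,\qquad np\le3,\qquad s\asymp(b\epsilon)^{-1/4}.$$
If $b\epsilon$ is small enough, $s\ge24$ and hence $p\le s/(8n)$. Also $2s/p\le C\epsilon^{-5/4}\le N$. Lemma 2 now gives an $\epsilon$-accurate population with the stated bounds. ∎

### A.5 Proof of Lemma 3

We first work on the cube $[-1,2]^t$. By induction on $t$, we show that for every $\delta$ there are smooth losses $L_t(\cdot,y)$ with two properties. Their Hessians are positive definite on the cube. With probability at least $1-\delta$, the risk minimizer over the cube is within $\delta$ of $(q_1,\dots,q_t)$.

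For $t=1$, take $L_1(o,y)=(o_1-a_1(y))^2$.

For $t>1$, smooth functions are dense in $L^1$ of the law of $q_{<t}$. So there are smooth $[0,1]$-valued functions $\tilde a(\cdot,y)$ with
$$\Pr\Big[\max_y|\tilde a(q_{<t},y)-a_t(q_{<t},y)|>\delta/2\Big]\le\delta/2.$$
Choose $\delta'\le\delta/4$ such that each $\tilde a(\cdot,y)$ changes by at most $\delta/2$ between points of the cube at distance at most $2\delta'$. Take $L_{t-1}$ for the tolerance $\delta'$, and set
$$L_t(o,y)=L_{t-1}(o_{<t},y)+\kappa\big(o_t-\tilde a(o_{<t},y)\big)^2.$$
The last diagonal entry of the Hessian is $2\kappa$, and its Schur complement is $\nabla^2L_{t-1}+O(\kappa)$. The Hessian is therefore positive definite for small $\kappa$.

Given $o_{<t}$, the best last coordinate is $o_t=\sum_y\eta_y\tilde a(o_{<t},y)$. With this choice the added risk lies in $[0,\kappa]$. By strong convexity, the first $t-1$ coordinates of the minimizer move by $O(\sqrt\kappa)$, uniformly in $\eta$. Choosing $\kappa$ so that this movement is at most $\delta'$ completes the induction.

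Finally, let $\Lambda>0$ be a common Lipschitz constant of the functions $L_d(\cdot,y)$ on the cube, and put
$$\ell(o,y)=\min_{o'\in[-1,2]^d}\big(L_d(o',y)+\Lambda\|o-o'\|\big).$$
This loss is finite, convex and coercive, and it equals $L_d$ on the cube. A minimizer over the cube that is within $\delta$ of $q$ is an interior point. It is therefore the unique global minimizer. ∎

### A.6 Proof of Lemma 4

By averaging, it suffices to treat a fixed tree and a deterministic descent. The loss may depend on $\hat\eta$, so we can construct it separately for each of the finitely many values of $\mathcal C(\hat\eta)$.

Mark nodes as follows.

- At levels $j\le J$, mark the ancestors of the $r$ roots of the region, including those roots.
- At levels $J<j\le J'$, mark the selected nodes and their ancestors.
- At levels $J'<j<H$, mark the positions of the walks.
- At level $H$, mark the returned leaves.

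Each level has at most $b$ marked nodes, the last has at most $k$, and the parent of a marked node is marked. If the marked nodes outscore all others at every level, beam search therefore returns every marked leaf.

For $j\le J$ the marks are constant, and a squared loss produces them. For $j>J$ they are determined by at most
$$N_J/2+2r(j-J)\le N_j/2$$
adaptive queries, while at least $7N_j/8$ nodes of the level lie outside the region.

Assign the successive answers, divided by 2, to nodes outside the region. Then assign 1 to the marked nodes and 0 to the remaining nodes. In this order, the values form a sequence $q$ as in Lemma 3. A query uses half the indicator of a set of items, and a value determined by earlier answers uses a function constant in $y$.

Apply Lemma 3 at each level with $\delta<1/4$. With probability at least $1-H\delta$, the marked nodes outscore all others at every level. The recall is thus at least the expected gain minus $H\delta$. Let $\delta\to0$. ∎

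### A.7 Proof of Lemma 5

Put $\bar w_y=\min\{w_y,p\}$ and $V=\sum_y\bar w_y^2$. Call an item *large* if $w_y\ge p/6$, and let $M$ be the number of large items. We describe three descents and show that each admissible $w$ is handled by one of them. Choosing uniformly among the three proves the lemma.

**Proportional descent.** For $r\le b$, choose $J=J'$ with $8r\le N_J<16r$. Walk from all $r$ roots of the region, choosing each child with probability proportional to its mass.

An item $y$ lies in the region with probability at least $1/16$. Given its leaf, the other items below its level-$J$ ancestor have expected mass at most $\|w\|_1/r$. Jensen's inequality gives
$$\Pr[y\text{ is reached}]\ge\frac1{16}\cdot\frac{w_y}{w_y+\|w\|_1/r}.\tag{8}$$
Take $r=k$. The expected gain is at least $\Sigma/16$, where $\Sigma=\sum_yw_y^2/(w_y+\|w\|_1/k)$.

If $\|w\|_1>bp/\phi^3$, then $|\operatorname{supp}w|\le b/\phi^4$. Cauchy–Schwarz gives
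$$\Sigma\ge\frac{\|w\|_1}{1+|\operatorname{supp}w|/k}\ge\frac{\phi pk}2.$$
If $\|w\|_1\le bp/\phi^3$ and $V>bp^2/\phi^2$, then monotonicity of $x\mapsto x^2/(x+a)$ gives
$$\Sigma\ge\frac V{p+bp/(k\phi^3)}\ge\frac{\phi pk}2.$$
We may therefore assume from now on that $V\le bp^2/\phi^2$.

**Clean items.** Choose the level $j_0$ with $2000b/\phi^2\le N_{j_0}<4000b/\phi^2$. Fix an item $y$ and condition on its leaf. For $j>j_0$, let $\Delta_j$ be the $\bar w$-mass of $v_j(y)$ without $y$, minus the $\bar w$-mass of its sibling.

Write $\Delta_j=\sum_{z\ne y}\chi_z\bar w_z$, where the $\chi_z\in\{0,\pm1\}$ are exchangeable. They satisfy $\sum_z\chi_z=-1$ and $\sum_z\chi_z^2=2N/N_j-1$. Hence $\mathbb E\chi_z^2\le2/N_j$, and $\mathbb E\chi_z\chi_{z'}\le0$ for $z\ne z'$. It follows that $\mathbb E\Delta_j^2\le2V/N_j$.

Call $y$ *clean* if no other item below $v_{j_0}(y)$ has weight above $p$, and $|\Delta_j|\le p/12$ for all $j>j_0$. A union bound and Markov's inequality give
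$$\Pr[y\text{ is not clean}\mid\text{its leaf}]\le\frac{(1+288)V}{p^2N_{j_0}}<0.15.$$
If $y$ is clean, each of its ancestors at levels $j>j_0$ outweighs its sibling by at least $w_y-p/12$.

**Greedy descent.** Suppose $M\ge b/\phi$. Take $r=k$ and $J=J'=j_0$, and always move to the heavier child. Every clean large item in the region is returned. The expected gain is at least
$$M\cdot\frac p6\cdot\frac{0.85k}{N_{j_0}}\ge c\,\phi pk.$$

**Screened descent.** Suppose $M<b/\phi$. Take $r=b$ and choose $J$ with $1000b/\phi\le N_J<2000b/\phi$. Put $T=\lceil\log_2(4000/\phi)\rceil\le13/\phi$ and $J'=j_0+T$. Then $J<j_0$, and the assumption on $N$ gives $J'<H$.

The region has $m\le4b/\phi$ nodes at level $j_0$. Place a token on each. In each of $T$ rounds, every token queries the masses of its two children. It moves to the heavier child if the masses differ by at least $p/2$, and is removed otherwise.

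Abort if this would take more than $N_J/2$ queries or leave more than $b$ tokens. Otherwise select the nodes of the remaining tokens and continue greedily. We analyze the process without aborts, and then bound the probability of an abort.

Call a node $v$ *rich* if $Q(v):=\sum_{z\text{ below }v}\bar w_z^2>p^2/16$. Condition on the item sets of all nodes at the level of $v$. If $v$ is not rich, then $w=\bar w$ below $v$, and the difference between its children's masses has second moment at most $Q(v)$. A token at $v$ then survives with probability at most $1/4$.

A rich node with no large item satisfies
$$\sum_{z\ne z'\text{ below }v}\bar w_z^2\bar w_{z'}^2\ge Q(v)\big(Q(v)-p^2/36\big)\ge p^4/500.$$
For a fixed node at level $j$, the left side has expectation at most $V^2/N_j^2$. The expected number of rich nodes of the region at level $j_0+t$ is therefore at most
$$\frac{bM}{N_J}+m2^t\,\frac{500V^2}{p^4N_{j_0}^24^t}\le\frac b{1000}+\frac{m2^{-t}}4.$$

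Let $\tau_t$ be the expected number of tokens after $t$ rounds. We have $\tau_0=m$ and
$$\tau_{t+1}\le\frac{\tau_t}4+\frac b{1000}+\frac{m2^{-t}}4.$$
By induction, $\tau_t\le m2^{-t}+b/500$. Thus $\tau_T\le0.003b$, and the expected number of queries is at most $4m+bT/250\le17b/\phi$.

Now let $w_y\ge p$, and condition on the leaf of $y$, assumed to lie in the region. Consider a token that starts at a node other than $v_{j_0}(y)$. Its behavior depends only on the arrangement of items below that node. The conditional law of this arrangement is its original law conditioned on the absence of $y$, an event of probability at least $1/2$. So the expected queries and survivors of these other tokens at most double.

By Markov's inequality, the other tokens make more than $N_J/4$ queries with probability at most $34/250$. At least $b$ of them survive with probability at most $0.006$. The token at $v_{j_0}(y)$ makes at most $2T\le N_J/4$ queries, and it follows $y$ whenever $y$ is clean.

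Hence $y$ is reached with conditional probability at least $1/2$, and with unconditional probability at least $b/(2N_J)\ge\phi/4000$. Fix a set of $\min\{k,\#\{y:w_y\ge p\}\}$ items of weight at least $p$. The gain is at least $p$ times the number of these items reached, which proves the bound. ∎

### A.8 Proof of Theorem 2

Let $\Psi$ denote the right side of (3).

**Attainability.** Let $\mathcal P$ be $\epsilon$-accurate with $\mathrm{Rec}^*\ge\rho$, and write $G=G(\mathcal P)$. We bound each term of $\Psi$ by $CG$. Proposition 1 handles the first term.

Apply (8) with $w=\eta$ and $r=b$. Each item with $\eta_y\ge1/b$ is reached with probability at least $1/32$. By Lemma 4, the top items with $\eta_y\ge1/b$ have expected total probability at most $32G$.

For the third term, let $t$ range over the numbers $2^i\rho/(2k)\le1/b$ with integer $i\ge0$. Let $n_t$ be the expected number of top items with $\eta_y\in[t,2t)$. Apply Lemmas 4 and 5 with
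$$w=\eta,\qquad p=t,\qquad\phi=(bt)^{1/3}.$$
Here $\|w\|_1=bp/\phi^3$, and $N$ is large enough because $b/\phi^3\le2k/\rho$. We obtain $tn_t\le CG(bt)^{-1/3}$. Top items below $\rho/(2k)$ contribute at most $\rho/2$, so
$$\rho/2\le32G+\sum_t2tn_t\le C\lambda^{-1/3}G.$$
Thus $G\ge c\lambda^{1/3}\rho$. None of these descents uses $\hat\eta$, so the same argument applies to the supremum over losses that ignore the estimator.

For the second term, we may assume $\epsilon\ge\rho/(4k)$, since otherwise Proposition 1 gives $G\ge\rho/2$. Now let $t$ range over the numbers $2^i\lambda^{1/3}\rho/k\le1/b$. Let $n_t$ be the expected number of top items with $\eta_y-\epsilon\in[t,2t)$.

These items lie in $\mathcal C=\{y:\hat\eta_y\ge t\}$, which has at most $1/t$ elements. Apply Lemmas 4 and 5 with this set and with
$$p=\epsilon+t,\qquad\phi=(bt)^{1/4}.$$
Here $|\operatorname{supp}w|\le b/\phi^4$ and $b/\phi^3\le k/\rho$. We obtain $(\epsilon+t)n_t\le CG(bt)^{-1/4}$. Therefore
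$$\rho-k\epsilon\le\lambda^{1/3}\rho+32G+CGb^{-1/4}\sum_t\frac{t^{3/4}}{\epsilon+t}\le CG\big(1+(b\epsilon)^{-1/4}\big)\le C\lambda^{-1/4}G.$$
Together, the three bounds give $G\ge c\Psi$.

**Impossibility.** A single user with an exact estimator and Bayes recall $\rho$ shows that $\Phi\le\rho$. This suffices if $\epsilon\le\rho/(4k)$, or if $\lambda$ exceeds a small absolute constant. For $\epsilon\ge\rho/k$, the function $\Psi$ is constant in $\epsilon$ and $\Phi$ is nonincreasing. We may therefore assume that $\rho/(4k)<\epsilon\le\rho/k$ and that $b\epsilon\asymp\lambda$ is small.

The functional $G$ is convex under mixtures of populations, being a supremum of linear functionals. Suppose an $\epsilon$-accurate population $\mathcal P$ has $\mathrm{Rec}^*\ge\rho-\Delta$ with $\Delta\ge0$. Then
$$\Phi(\rho,\epsilon)\le G(\mathcal P)+4\Delta.\tag{9}$$
This is trivial if $4\Delta\ge1$. Otherwise, mix in with weight $4\Delta$ a user with an exact estimator and Bayes recall $3/4$. Since $\rho\le1/2$, the mixture has Bayes recall at least $(1-4\Delta)(\rho-\Delta)+3\Delta\ge\rho$.

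We use two populations. Obtain $\mathcal P_1$ from Lemma 2 with $p=\epsilon$ and $n=\lfloor(8\epsilon)^{-4/3}b^{-1/3}\rfloor$. These parameters satisfy
$$p\le s/(8n),\qquad1/n\le\epsilon,\qquad s\asymp\lambda^{-1/3},\qquad2s/p\le C(k/\rho)^{4/3}.$$
So $\mathcal P_1$ is $\epsilon$-accurate, and
$$\mathrm{Rec}^*(\mathcal P_1)\ge k\epsilon-C\lambda^{1/3}\rho,\qquad G(\mathcal P_1)\le C\lambda^{1/3}\rho.$$
Obtain $\mathcal P_2$ from Theorem 1. It satisfies
$$\mathrm{Rec}^*(\mathcal P_2)\ge2k\epsilon-C\lambda^{1/4}\rho\ge\tfrac32k\epsilon,\qquad G(\mathcal P_2)\le C\lambda^{1/4}\rho.$$

If $\rho>\frac32k\epsilon$, then $\rho\le3(\rho-k\epsilon)$. Applying (9) to $\mathcal P_2$ gives
$$\Phi\le4(\rho-2k\epsilon)_++C\lambda^{1/4}\rho\le C\Psi.$$

If $\rho\le\frac32k\epsilon$, put $\theta=2(\rho-k\epsilon)/(k\epsilon)\in[0,1]$. The mixture $(1-\theta)\mathcal P_1+\theta\mathcal P_2$ has Bayes recall at least $\rho-C\lambda^{1/3}\rho$. Its value of $G$ is at most $C\lambda^{1/3}\rho+C\lambda^{1/4}(\rho-k\epsilon)$. Applying (9) again gives $\Phi\le C\Psi$. ∎
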